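\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\bi}{\mathbf i}

\title{A Logarithmic Threshold for Scheduling Bounded Piecewise-constant
Complex Demands of Arbitrary Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling of complex-valued demands of $n$ users over $m$ time
slots, where $m$ is part of the input. Phase angles are unrestricted, so demands
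can cancel. We assume that no single demand exceeds the capacity of any slot, and
that each demand consists of at most $V$ constant pieces. An
$(\alpha,\beta)$-approximation collects an $\alpha$ fraction of the optimal
utility and exceeds the capacities by a factor of at most $\beta$.

We give a polynomial-time $(1,O(\sqrt V\log m))$-approximation. Unless P${}={}$NP,
there is no $(n^{\delta-1},c\sqrt V\log m/\log V)$-approximation for any fixed
$V\ge2$ and $\delta\in(0,1)$, where $c>0$ is an absolute constant. Thus, for fixed
$V\ge2$, a constant factor in $\beta$ separates optimal utility from essentially the
trivial guarantee $1/n$. For constant demands ($V=1$) with two alternatives per
user, the least violation that permits a constant $\alpha$ is again
$\Theta(\log m)$, unless P${}={}$NP. With a single constant demand per user, we rule
out an $(n^{\delta-1},c\sqrt{\log m})$-approximation under the same hypothesis.
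\end{abstract}

\noindent\textit{Keywords:} Scheduling, Smart Grid, Hardness of Approximation,
Discrepancy, Unsplittable Flow

\section{Introduction}

The customers of a distribution grid now supply power as well as consume it.
Solar panels inject active power, capacitor banks offset the reactive power of
motors, and a battery charges in one period and discharges in another. In an
alternating current (AC) system each such request is a complex number, and the
equipment limits the magnitude of their sum. Requests that point in opposite
directions cancel. A grid can therefore serve far more than its capacity, provided
that the operator can find a set of requests that is balanced at all times.

Khonji, Karapetyan, Elbassioni and Chau~\cite{KKEC} formulated this task as the
\emph{complex-demand scheduling problem} ($m$-CSP). Each of $n$ users lists some
demands over $m$ time slots, at most one demand per user is accepted, and the
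total utility is maximized. For constant $m$, they gave a bi-criteria approximation
scheme that allows phase angles in $[0,\pi-\varepsilon]$. When $m$ is part of the
input, their algorithms require constant demands in the first quadrant, where
nothing cancels. This leaves the question of how much cancellation an efficient
algorithm can exploit over a long horizon.

We answer it for demands that are made of at most $V$ constant pieces. As
in~\cite{KKEC}, we assume that no single demand exceeds the capacity of any slot.
Let $\alpha$ be the fraction of the optimal utility obtained, and let $\beta$ be the
factor by which the capacities may be exceeded. Accepting only the most valuable
demand gives $(\alpha,\beta)=(1/n,1)$. Our results are as follows. The lower bounds
assume P${}\ne{}$NP and hold for all fixed $\delta\in(0,1)$ and $\alpha_0\in(0,1]$.

\begin{center}
\begin{tabular}{lllll}
\hline
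Pieces & Demands per user & $(\alpha,\beta)$ & Status & \\
\hline
any $V$ & any & $(1,\ O(\sqrt V\log m))$ & achievable & Thm.~\ref{thm:alg}\\
fixed $V\ge2$ & one & $\big(n^{\delta-1},\ \frac{\sqrt V\log m}{100\log V}\big)$
 & impossible & Thm.~\ref{thm:pieces}\\
$V=1$ & one & $\big(n^{\delta-1},\ \frac{\sqrt{\log m}}{100}\big)$
 & impossible & Thm.~\ref{thm:const}\\
$V=1$ & at most two & $\big(\alpha_0,\ \frac{\alpha_0\log m}{100}\big)$
 & impossible & Thm.~\ref{thm:bags}\\
\hline
\end{tabular}
\end{center}

For each fixed $V\ge2$, the first two rows give a threshold at
$\beta=\Theta(\log m)$. Above it the optimal utility is attainable, and below it the
trivial algorithm is essentially the best possible. If no violation is allowed,
a threshold of the same order appears in the size of the demands
(Corollaries~\ref{cor:small} and~\ref{cor:hard}). The first and last rows determine
the violation needed for a constant $\alpha$ in the constant-demand model
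of~\cite{KKEC}, once phases are unrestricted. For users with a single constant
demand, we do not close the gap between $\sqrt{\log m}$ and $\log m$.

The lower bounds are the main contribution. We represent a variable by the number
of accepted users in a large group, so that a logarithmic violation barely
disturbs linear equations between variables. We then attach to each variable a
rounding problem that has large error unless the variable is close to $0$ or $1$.
Repeating this at all scales also excludes the scaled-down solutions, which gives
the factor $n^{\delta-1}$. For constant demands, the complex plane is used twice:
to make rounding errors accumulate orthogonally, and to copy the value of a
variable.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the
model. Sec.~\ref{sec:alg} contains the algorithm. Sec.~\ref{sec:single} proves the
lower bounds for one demand per user, and Sec.~\ref{sec:bags} the one for two
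demands per user. Sec.~\ref{sec:concl} lists what remains open.

\section{Related work}\label{sec:related}

The case $m=1$ is the complex-demand knapsack problem of Yu and Chau~\cite{YC}. It
has a PTAS in the first quadrant, and a bi-criteria FPTAS for angles in
$[0,\pi-\varepsilon]$ with polynomially small $\varepsilon$~\cite{CEK}. If neither
the angles nor the magnitudes are restricted, it has no bi-criteria
approximation unless P${}={}$NP~\cite{KCE}. Hence some assumption, such as our bound
on the magnitudes, is needed. Later work treats path networks~\cite{KEKC} and
sum-of-squares constraints~\cite{NEKK}.

With constant nonnegative real demands, $m$-CSP is the unsplittable flow problem on
a path with bag constraints. It has a PTAS when each user has one
demand~\cite{GMW}, a constant-factor approximation under the no-bottleneck
assumption~\cite{CCGRS}, and a ratio of $\Omega(\log\log N/\log N)$ for $N$ demands
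in general~\cite{GIU}. None of these algorithms violates a capacity. They work
with feasible sets that stay feasible when a demand is dropped, a property that
cancellation destroys.

Our tools come from discrepancy theory. Bounds that ignore the order of the slots
have size $\sqrt m$~\cite{S85}, and Charikar, Newman and Nikolov~\cite{CNN} proved
a matching hardness result for the discrepancy of general set systems. For the
prefixes of $V$ permutations of $m$ elements, Bohus~\cite{B} proved the bound
$O(V\log m)$, and Spencer, Srinivasan and Tetali~\cite{SST} improved it to
$O(\sqrt V\log m)$. The logarithm is necessary for three permutations~\cite{NNN}.
Our algorithm follows the scheme of~\cite{B,SST}, using constructive partial
coloring~\cite{LM,LRR}. We add the treatment of alternatives, utilities and
varying capacities.

Three known ideas enter the lower bounds. Hadamard matrices are the standard
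source of $\sqrt V$ discrepancy. Answering a signed sum with an orthogonal vector
is the classical adversary for online vector balancing (see~\cite{S77}), and Bansal,
Jiang, Meka, Singla and Sinha~\cite{BJMSS} placed this adversary on a tree to obtain
a $\sqrt{\log m}$ bound in the plane. Lemma~\ref{lem:orth} adapts their construction
to integer multiplicities. Finally, our copying device is a balance of forces in
the plane. Kyng and Zhang~\cite{KZ} used planar trusses in a similar spirit to
encode general linear systems.

\section{Problem Definitions and Notations}\label{sec:model}

We write $\bi$ for the imaginary unit, and logarithms are in base $2$. All input
numbers have rational real and imaginary parts.

\subsection{Complex-demand Scheduling Problem}

The time slots are $\cT=\{1,\dots,m\}$ with $m\ge2$, and slot $t$ has capacity
$C_t>0$. User $k\in\cN=\{1,\dots,n\}$ has a set $D_k$ of demands. Demand $j\in D_k$
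is a function $s_{k,j}:\cT\to\CC$ with a utility $u_{k,j}>0$. For a vector
$x=(x_{k,j})$, define the utility and the load by
\[
u(x)=\sum_{k,j}u_{k,j}x_{k,j},\qquad \ell_t(x)=\sum_{k,j}s_{k,j}(t)\,x_{k,j}.
\]
The problem is
\begin{align}
(m\text{-CSP})\qquad \max\ & u(x)\notag\\
\text{subject to }\ & |\ell_t(x)|\le C_t &&\text{for all }t\in\cT,\label{c:cap}\\
&\textstyle\sum_{j\in D_k}x_{k,j}\le1&&\text{for all }k\in\cN,\label{c:bag}\\
&x_{k,j}\in\{0,1\}&&\text{for all }k\in\cN,\ j\in D_k.\label{c:int}
\end{align}

A \emph{piece} is a function that is constant on an interval of $\cT$ and zero
elsewhere. We write $m$-CSP$_V$ for the problem under the following assumptions.
\begin{itemize}
\item[(A1)] $|s_{k,j}(t)|\le\rho\,C_t$ for all $k,j,t$, where $\rho\le1$. Unless
stated otherwise, $\rho=1$.
\item[(A2)] Every demand is a sum of at most $V$ pieces on disjoint intervals.
\end{itemize}
The intervals in (A2) need not be adjacent. There is no condition on the phases. In
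particular, we do not require the demands of a user to lie in one quadrant,
as~\cite{KKEC} does. Assumption (A1) costs nothing in the first quadrant, but it is a
real restriction when demands can cancel.

\subsection{Approximation Algorithms}

Let $\OPT$ be the optimal value of $m$-CSP.

\begin{definition}
For $\beta\ge1$, a vector $x$ is \emph{$\beta$-feasible} if it satisfies
\eqref{c:bag}, \eqref{c:int} and $|\ell_t(x)|\le\beta C_t$ for all $t$. An
\emph{$(\alpha,\beta)$-approximation} is a polynomial-time algorithm that returns a
$\beta$-feasible $x$ with $u(x)\ge\alpha\,\OPT$.
\end{definition}

The parameters $\alpha$ and $\beta$ may depend on $n$ and $m$. Our lower bounds
apply even to algorithms that are correct only for sufficiently large $m$.

\section{Bi-criteria Approximation for $m$-CSP$_V$}\label{sec:alg}

Give every user an additional zero demand of utility $0$, so that \eqref{c:bag}
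becomes an equation. A \emph{fractional assignment} is a vector $x\ge0$ with
$\sum_{j}x_{k,j}=1$ for all $k$. For $\eta\in(0,1]$, let $\Pi$ be a rational convex
polygon with $O(1/\eta)$ sides that contains the unit disc and lies in the disc of
radius $1+\eta$.

\begin{algorithm}[htb]
\caption{\textsc{$m$-CSP-Round}}\label{alg}
\begin{algorithmic}[1]
\State Maximize $u(x)$ over the fractional assignments with $\ell_t(x)\in C_t\Pi$
for all $t$\label{s:lp}
\State Move $x$ to a vertex of the set of fractional assignments with the same
utility and loads\label{s:vertex}
\While{$x$ has at least $384$ fractional entries}
\State Perform one phase, as described in the proof of Lemma~\ref{lem:round}
\EndWhile
\State Give each user the demand of highest utility among those with
$x_{k,j}>0$\label{s:last}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $K$ such that Algorithm~\ref{alg} is a
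$(1,\,1+\eta+K\rho\sqrt V\log m)$-approximation for $m$-CSP$_V$. Its running time is
polynomial in the input size and $1/\eta$.
\end{theorem}

\begin{proof}
The linear program in Step~\ref{s:lp} is a relaxation of $m$-CSP. Its solution
therefore has $u(x)\ge\OPT$ and $|\ell_t(x)|\le(1+\eta)C_t$. By
Lemma~\ref{lem:round} below, the remaining steps do not lower the utility, and they
change $\ell_t$ by at most $K\rho\sqrt V\log m\cdot C_t$.
\end{proof}

\begin{corollary}\label{cor:small}
Fix $\epsilon\in(0,1)$. If $\rho\le\epsilon/(2K\sqrt V\log m)$, then $m$-CSP$_V$ has a
$(1-\epsilon,1)$-approximation.
\end{corollary}

\begin{proof}
Take $\eta=\epsilon/2$. After Step~\ref{s:lp}, multiply $x$ by $1-\epsilon$ and put
the remaining weight on the zero demands. The final load has magnitude at most
$\big((1-\epsilon)(1+\epsilon/2)+\epsilon/2\big)C_t\le C_t$.
\end{proof}

The phases use the following deterministic form of the partial coloring theorem
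of Lovett and Meka~\cite{LM}.

\begin{lemma}[{Levy, Ramadas and Rothvoss~\cite{LRR}}]\label{lem:pc}
Let $v_1,\dots,v_p\in\RR^d$ be unit vectors, let $\xi^0\in[-1,1]^d$, and let
$\lambda_1,\dots,\lambda_p\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le d/32$. One can
find in polynomial time a point $\xi\in[-1,1]^d$ with at least $d/2$ coordinates in
$\{-1,1\}$ and with $\langle v_i,\xi-\xi^0\rangle\le\kappa\lambda_i$ for all $i$. Here
$\kappa$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:round}
Steps~\ref{s:vertex}--\ref{s:last} turn any fractional assignment $x$ into an integral
one $\hat x$ with $u(\hat x)\ge u(x)$ and
$|\ell_t(\hat x)-\ell_t(x)|\le K\rho\sqrt V\log m\cdot C_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $f$ be the number of fractional entries. A user with a fractional entry has at
least two, so at most $f/2$ users have one. The vertex in Step~\ref{s:vertex} has at
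most $n+2m+1$ nonzero entries. Hence $(n-f/2)+f\le n+2m+1$, that is, $f\le4m+2$.

\emph{The variables of a phase.} Pair up the fractional entries of each user,
leaving at most one unpaired. This gives $d\ge f/3\ge128$ pairs. For a pair $p=(a,b)$
with $w_p=x_a+x_b\le1$, write
\[
x_a=w_p(1+\xi_p)/2,\qquad x_b=w_p(1-\xi_p)/2 .
\]
Every $\xi\in[-1,1]^d$ gives a fractional assignment. Let $\xi^0$ be the current
point.

A nonzero piece has \emph{class} $i\in\mathbb Z$ if its magnitude lies in
$(2^{i-1},2^i]$. Let $s^{(i)}$ be the sum of the class-$i$ pieces of a demand $s$. Each
class that occurs has two \emph{tracks}. On them, pair $p$ is represented by the
functions
\[
2^{-i}\tfrac{w_p}{2}\re\big(s_a^{(i)}-s_b^{(i)}\big)\qquad\text{and}\qquad
2^{-i}\tfrac{w_p}{2}\im\big(s_a^{(i)}-s_b^{(i)}\big).
\]
These take values in $[-1,1]$, and we set them to $0$ at time $0$. An \emph{event} of
a track is a pair $(p,t)$ such that the function of $p$ changes between $t-1$ and
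$t$. There are at most $8Vd$ events over all tracks.

List the events of each track in order of time. For a block $J$ of consecutive
events, let $v_J\in\RR^d$ record the total change of each $p$ at its events in $J$.
Each entry of $v_J$ is a difference of two values of one function, and at most $|J|$
entries are nonzero. Thus $\|v_J\|_2\le2\sqrt{|J|}$.

\emph{The constraints of a phase.} Let $B$ be the least power of two with
$B\ge2048V$. For $h=0,\dots,\log B$, cut each list from its start into blocks of
length $B/2^h$, discarding an incomplete last block. Apply Lemma~\ref{lem:pc} to the
normalized vectors $\pm v_J$ of these blocks, with $\lambda=6h$. Include also plus and
minus the normalized gradient of the utility with respect to $\xi$, with
$\lambda=0$. Zero vectors are omitted. The hypothesis of the lemma holds because
\[
2+2\sum_{h\ge0}\frac{8Vd\,2^h}{B}\,e^{-2h}\le2+\frac{22Vd}{B}\le\frac d{32}.
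\]

\emph{The effect of a phase.} The utility is unchanged. At least $d/2\ge f/6$
fractional entries become $0$, so there are $O(\log m)$ phases.

The load of a track at time $t$ changes by $\langle v_J,\xi-\xi^0\rangle$, where $J$
consists of all its events up to time $t$. This prefix is a union of blocks of length
$B$ and at most one block of each smaller length. The change is therefore at most
\[
\sum_{h\ge1}6\kappa h\cdot2\sqrt{B/2^h}=O(\sqrt V)
\]
in absolute value. Class $i$ affects slot $t$ only if one of its pieces covers $t$,
and then $2^i<2\rho C_t$ by (A1). These powers of two sum to at most $4\rho C_t$.
Hence one phase changes $\ell_t$ by $O(\rho\sqrt V\,C_t)$.

Finally, Step~\ref{s:last} affects fewer than $192$ users. It does not lower the
utility, and each of these users changes $\ell_t$ by at most $2\rho C_t$.
\end{proof}

\begin{remark}
For fixed $V$, linear algebra can replace Lemma~\ref{lem:pc}. The constraints with
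$\lambda=0$ are at most $d/2$ equations. Any vertex of the section of $[-1,1]^d$ that
they define has at least $d/2$ coordinates in $\{-1,1\}$, and it changes each track by
$O(V)$.
\end{remark}

\section{Hardness of $m$-CSP$_V$ with One Demand per User}\label{sec:single}

\begin{theorem}\label{thm:pieces}
Fix an integer $V\ge2$ and $\delta\in(0,1)$. Unless P${}={}$NP, $m$-CSP$_V$ has no
$\big(n^{\delta-1},\frac{\sqrt V\log m}{100\log V}\big)$-approximation. This holds even
if each user has one demand, all demands are real (of either sign), and all
capacities are $1$.
\end{theorem}

\begin{theorem}\label{thm:const}
Fix $\delta\in(0,1)$. Unless P${}={}$NP, $m$-CSP$_1$ has no
$\big(n^{\delta-1},\frac{\sqrt{\log m}}{100}\big)$-approximation. This holds even if
each user has one demand and the capacities take two values.
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\delta\in(0,1)$. Unless P${}={}$NP, there is no $(n^{\delta-1},1)$-approximation
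for $m$-CSP$_2$ with $\rho=100/\log m$, nor for $m$-CSP$_1$ with
$\rho=100/\sqrt{\log m}$.
\end{corollary}

\begin{proof}
Multiplying all capacities by $\beta$ gives an instance with $\rho=1/\beta$, and does
not lower $\OPT$. An $(\alpha,1)$-approximation for the new instance is an
$(\alpha,\beta)$-approximation for the old one. Now apply Theorems~\ref{thm:pieces}
and~\ref{thm:const}.
\end{proof}

\subsection{The Reduction}\label{sec:red}

The reduction has two components. The first one detects that a number is far
from both $0$ and $1$.

\begin{definition}
An \emph{amplifier} of size at most $A$ and strength $L$ is a family $G$ of at most $A$
complex functions on a common sequence of at most $A$ slots, with $|g(t)|\le1$ for
all $g\in G$ and all $t$, such that
\[
\max_t\Big|\sum_{g\in G}(\zeta-z_g)\,g(t)\Big|\ge L
\]
for every real $\zeta\in[\frac1{10},\frac9{10}]$ and all nonnegative integers $z_g$.
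\end{definition}

\begin{lemma}\label{lem:had}
Let $q\ge1$ be a power of two and let $h\ge1$. There is a real amplifier of size at
most $(2q)^h$ and strength $h\sqrt q/10$ whose functions have at most $2q$ pieces.
\end{lemma}

\begin{lemma}\label{lem:orth}
Let $h\ge6$. There is an amplifier of size at most $4^h$ and strength
$\sqrt{h/800}-1$ whose functions are single pieces.
\end{lemma}

Both amplifiers have at least $2^h$ slots and are constructed in time polynomial in
their size. The second component lets a group of users act as if their demand were
an arbitrary function of small magnitude. Fix a positive integer $Q$. A \emph{bundle}
is a set of $Q$ users, all with the same single demand. Its \emph{count} is the
number of them that are accepted.

\begin{lemma}\label{lem:wire}
Let $F_0,\dots,F_N$ be complex functions on $M$ \emph{main} slots of capacity $1$, with
$|F_i(t)|\le\sigma\le1/8$. In time polynomial in the input and $Q$, one can construct
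at most $(N+1)(2M+4)$ \emph{auxiliary} slots and at most $(N+1)(4M+6)$ bundles
satisfying (A1). Among these bundles are $N+1$ \emph{masters}, whose counts we denote
by $y_0,\dots,y_N$, and the following hold.
\begin{itemize}
\item[(a)] Every $y\in\{0,\dots,Q\}^{N+1}$ is attained by a selection with load $0$ on the
auxiliary slots and load $\sum_iy_iF_i(t)$ on each main slot $t$.
\item[(b)] If a selection is $\beta$-feasible on the auxiliary slots, then its load on
each main slot $t$ is within $112\beta(N+1)(2M+3)\sigma$ of $\sum_iy_iF_i(t)$.
\end{itemize}
There are two versions. In version I, demands have at most two pieces and are real
if the $F_i$ are, and auxiliary slots have capacity $1$. In version II, demands are
single pieces, and auxiliary slots have capacity $8\sigma$.
\end{lemma}

The three lemmas are proved in Secs.~\ref{sec:amp} and~\ref{sec:wire}.

We reduce from positive one-in-three satisfiability, which is
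NP-complete~\cite{Sch,GJ}. The input is a family $\cK$ of three-element subsets of
$\{1,\dots,N\}$, called clauses. It is \emph{satisfiable} if some set of variables
meets every clause exactly once.

\paragraph{Common setup.}
Let $A\ge3(N+1+|\cK|)$ be polynomial in the size of $\cK$, and larger than a constant
that depends only on the fixed parameters of the theorem being proved. Let $P$ be
the power of two in $[A^6,2A^6)$, let $\sigma=A/P$, and let $Q=P^b$ for a constant
integer $b\ge2$.

There will be $M\le3A^2$ main slots. Each clause $\{i_1,i_2,i_3\}$ has one, on which
$F_{i_1}=F_{i_2}=F_{i_3}=1/P$ and $F_0=-1/P$. The other main slots are described in the
proofs, and all unspecified values of the $F_i$ are $0$. We apply Lemma~\ref{lem:wire}
to the $F_i$, and we add some \emph{extra} users whose demands vanish on the auxiliary
slots and the clause slots. The users of master $0$ have utility $1$, and all other
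demands have utility $1/n$.

The instance has $m\le M+(N+1)(2M+4)\le A^4$ slots. In all our applications
$\beta=O(\log m)$, so $\beta\le A$. The error in Lemma~\ref{lem:wire}(b) is then
$O(A^5)/P\le1$. Let $e(t)$ be the load of the extra users. Every $\beta$-feasible $x$
therefore satisfies
\begin{equation}\label{eq:main}
\Big|\sum_iy_iF_i(t)+e(t)\Big|\le\beta+1\quad\text{on every main slot }t,
\qquad\text{and}\qquad y_0\le u(x)\le y_0+1 .
\end{equation}
In particular, for every clause,
\begin{equation}\label{eq:clause}
|y_{i_1}+y_{i_2}+y_{i_3}-y_0|\le(\beta+1)P .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:pieces} and~\ref{thm:const}]
Let $\beta$ be the violation in the statement, and let $b=\lceil2/\delta\rceil$. In
each case, let $h$ be the least integer that makes $A$ large enough for the common
setup.

For Theorem~\ref{thm:pieces}, let $q$ be the power of two in $(V/4,V/2]$ and put
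$A=(2q)^h$. Use the amplifier of Lemma~\ref{lem:had} and version I. Since
$\log m\le4h\log V$, we have $\beta\le h\sqrt V/25$, whereas $L\ge h\sqrt V/20$.

For Theorem~\ref{thm:const}, put $A=4^h$. Use the amplifier of Lemma~\ref{lem:orth}
and version II. Since $\log m\le8h$, we have $\beta\le\sqrt{h/1250}$, whereas
$L=\sqrt{h/800}-1$.

In both cases $\beta+1<L$, because $h$ is large.

\emph{Construction.} Create a block of main slots for each of the following pairs
$(i,S)$: the pairs $(i,Q)$ with $1\le i\le N$, and the pairs $(0,S)$ with
$S\in\{P,2P,4P,\dots,Q\}$. Each block carries its own copy of the amplifier $G$. On
block $(i,S)$ put
\[
F_i=\frac1S\sum_{g\in G}g,
\]
so that $|F_i|\le A/P=\sigma$. For each $g$ in the block, add a bundle of extra users
with demand $-g$.

There are at most $2A$ blocks, so $M\le3A^2$. There are at most $A^4\le P$ bundles, so
$Q\le n\le PQ$. The instance has polynomial size, and it satisfies (A1) and the
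restrictions in the theorem.

\emph{Completeness.} Suppose that a set $X$ meets every clause exactly once. Put
$y_0=Q$, put $y_i=Q$ for $i\in X$, and put $y_i=0$ otherwise. Take the selection of
Lemma~\ref{lem:wire}(a). In block $(i,S)$, accept $y_i/S$ users from each extra
bundle. This number is an integer, since $S$ divides $Q$. All loads are $0$, so
$\OPT\ge Q$.

\emph{Soundness.} Suppose that $\cK$ is unsatisfiable, and let $x$ be $\beta$-feasible.
Let $z_g$ be the counts of the extra bundles of block $(i,S)$. By \eqref{eq:main},
\[
\max_t\Big|\sum_{g}(y_i/S-z_g)\,g(t)\Big|\le\beta+1<L .
\]
The definition of an amplifier now gives
\begin{equation}\label{eq:gap}
y_i/S\notin[\tfrac1{10},\tfrac9{10}]\qquad\text{for every block }(i,S).
\end{equation}

Taking $S=Q$, each $y_i$ is either less than $0.1Q$ or greater than $0.9Q$. Call $i$
\emph{large} in the second case. Suppose that $0$ is large. Since $(\beta+1)P\le Q/10$,
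\eqref{eq:clause} places the sum of each clause in $[0.8Q,1.1Q]$. Then every clause
contains exactly one large variable, which is impossible. Hence $y_0<Q/10$.

Next, if $y_0<S/10$ for some scale $S>P$, then $y_0/(S/2)<1/5$, and \eqref{eq:gap} gives
$y_0<(S/2)/10$. By induction $y_0<P/10$, and so $u(x)<P$.

On a satisfiable instance, an $(n^{\delta-1},\beta)$-approximation returns utility at
least
\[
n^{\delta-1}Q\ge\frac{Q^\delta}{PQ}\cdot Q\ge P .
\]
It therefore decides whether $\cK$ is satisfiable.
\end{proof}

\subsection{Construction of the Amplifiers}\label{sec:amp}

\begin{proof}[Proof of Lemma~\ref{lem:had}]
Let $H$ be a Hadamard matrix of order $q$. Take a complete tree of depth $h$ in which
each internal node has $2q$ children, labeled $(j,+)$ and $(j,-)$ for $j=1,\dots,q$.
The slots are the leaves, from left to right. For an internal node $\nu$ and a row
$r$, let $g_{\nu,r}$ equal $\pm H_{r,j}$ on the leaves below child $(j,\pm)$ of $\nu$, and
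$0$ elsewhere. This function has $2q$ pieces. The number of functions is
$q((2q)^h-1)/(2q-1)\le(2q)^h$.

Given $\zeta$ and $z$, descend from the root. At a node $\nu$, the numbers
$a_r=\zeta-z_{\nu,r}$ satisfy $|a_r|\ge1/10$. Thus
$\|H^{\mathsf T}a\|_2^2=q\|a\|_2^2\ge q^2/100$, and some $j$ has
$|\sum_ra_rH_{r,j}|\ge\sqrt q/10$. Move to the one of the children $(j,\pm)$ on which
$\sum_ra_rg_{\nu,r}$ is positive. At the final leaf, each of the $h$ ancestors
contributes at least $\sqrt q/10$, and no other node contributes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
First fix $\omega\in\{j/(10h):h\le j\le9h\}$. Form a tree whose nodes are the finite
sequences $(z_1,\dots,z_r)$ of nonnegative integers with $\sum_i(z_i+1)\le h$. The root
is the empty sequence, and the children of $\nu$ are its extensions $\nu z$ by one
term. Counting compositions, the tree has $1+\sum_{c=1}^h2^{c-1}=2^h$ nodes.

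We define complex numbers $W_\nu$ and $v_\nu$. At the root, $W=0$ and $v=1$. For a child
$\nu z$, put
\[
W_{\nu z}=W_\nu+(\omega-z)\,v_\nu,\qquad v_{\nu z}=\bi\,2^{-j}\,W_{\nu z},
\]
where the integer $j$ is chosen so that $\frac12<|v_{\nu z}|\le1$. By induction,
$v_\nu$ is orthogonal to $W_\nu$ at every node, and $\frac1{20}\le|W_\nu|\le h$ at every node
other than the root. So $j$ exists and $|j|=O(\log h)$. Each $W_\nu$ is a product of
at most $h$ numbers of $O(\log h)$ bits, so it can be computed exactly.

Create one slot for each node, in preorder. Let $g_\nu$ equal $v_\nu$ on the subtree of
$\nu$, including $\nu$, and $0$ elsewhere. This is a single piece.

Given nonnegative integers $z_\nu$, start at the root and move from $\nu$ to $\nu z_\nu$
as long as that child exists. Let $\Gamma$ be the set of visited nodes, and let $\mu$
be the last one. Then $|\Gamma|\le h+1$ and $\sum_{\nu\in\Gamma}(z_\nu+1)>h$. The
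functions that are nonzero on slot $\mu$ are the $g_\nu$ with $\nu\in\Gamma$. Each
$v_\nu$ with $\nu\in\Gamma$ is orthogonal to the sum $W_\nu$ of the preceding terms.
Moreover, $(\omega-z)^2\ge(z+1)/200$ for every integer $z\ge0$. Hence
\[
\Big|\sum_{\nu\in\Gamma}(\omega-z_\nu)v_\nu\Big|^2
=\sum_{\nu\in\Gamma}(\omega-z_\nu)^2|v_\nu|^2
\ge\sum_{\nu\in\Gamma}\frac{z_\nu+1}{800}>\frac h{800}.
\]

The amplifier consists of these trees for all $8h+1$ values of $\omega$, placed on
disjoint slots. Its size is $(8h+1)2^h\le4^h$. Every $\zeta\in[\frac1{10},\frac9{10}]$
is within $1/(20h)$ of some $\omega$. Replacing $\omega$ by $\zeta$ in the coefficients
changes the sum on slot $\mu$ by at most $(h+1)/(20h)\le1$.
\end{proof}

\subsection{Copying a Variable}\label{sec:wire}

\begin{proof}[Proof of Lemma~\ref{lem:wire}]
All auxiliary slots precede the main slots, and each variable $i$ has its own
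consecutive segment of them. In both versions, the selection for (a) gives count
$y_i$ to every bundle of variable $i$.

\emph{Version I.} The segment of $i$ has a slot $(i,t)$ for each main slot $t$. Master
$i$ has demand $1$ on the whole segment. For each $t$ there is a bundle with demand
$-1$ on $(i,t)$ and $F_i(t)$ on main slot $t$. Property (a) is immediate. For (b),
slot $(i,t)$ forces the count of this bundle to be within $\beta$ of $y_i$. The error on
main slot $t$ is therefore at most $\beta(N+1)\sigma$.

\emph{Version II.} A constant demand changes the load only at its two ends. However,
the load has two coordinates, so one slot boundary imposes two real equations. We
use one equation to pass the value of the variable on to the next slot, and the
other to copy it.

Fix $i$, and write $F=F_i$ and $y=y_i$. Put $F(0)=F(M+1)=0$, $R=2M+2$ and
$\gamma=8\sigma$. For $\tau=0,\dots,M$, define
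\[
\theta_{2\tau+1}=\re\big(F(\tau)-F(\tau+1)\big),\qquad
\theta_{2\tau+2}=\bi\,\im\big(F(\tau)-F(\tau+1)\big).
\]
Then $|\theta_r|\le2\sigma$, $\sum_{r=1}^R\theta_r=0$, and $\sum_{r>2t}\theta_r=F(t)$ for each
main slot $t$. For $r=0,\dots,R$, let
\[
p_r=4\sigma(1+\bi)-\sum_{j=1}^r\theta_j .
\]
The sums telescope, so both coordinates of $p_r$ lie in $[3\sigma,5\sigma]$. In
particular $|p_r|\le\gamma$.

The segment of $i$ consists of slots $a_{-1},a_0,\dots,a_R$, each of capacity $\gamma$.
The bundles of variable $i$ are as follows.
\begin{itemize}
\item The master, with count $y$, has demand $-p_0$ on $a_0,\dots,a_R$.
\item For $0\le r\le R$, a bundle with count $w_r$ has demand $p_r$ on $a_r$ alone.
\item For $1\le r\le R$, a bundle with count $z_r$ has demand $\theta_r$ on the interval
from $a_r$ to main slot $\lceil r/2\rceil-1$. Here main slot $0$ means the last
auxiliary slot.
\end{itemize}
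All these demands are single pieces and satisfy (A1). Variable $i$ uses $2M+4$ slots
and $4M+6$ bundles.

Let $E_0$ be the load on $a_{-1}$. It comes from the bundles of the third kind of
earlier variables, which put the same load on the entire segment. Define
\[
E_r=E_0+\sum_{j=1}^r(z_j-y)\theta_j,\qquad d_r=w_r-y .
\]
The load on $a_r$ is then
\begin{equation}\label{eq:aux}
E_0-yp_0+w_rp_r+\sum_{j=1}^rz_j\theta_j=d_rp_r+E_r .
\end{equation}
The bundles of variable $i$ put on main slot $t$ the load
\begin{equation}\label{eq:out}
\sum_{r>2t}z_r\theta_r=yF(t)+E_R-E_{2t}.
\end{equation}

For (a), all counts of a variable are equal. Since $\sum_r\theta_r=0$, a variable puts no
load on later segments, so $E_0=0$. Thus all $d_r$ and $E_r$ vanish, and (a) follows
from \eqref{eq:aux} and \eqref{eq:out}.

For (b), $E_0$ and the loads \eqref{eq:aux} have magnitude at most $\beta\gamma$. Taking
$r=0$ gives $|d_0|\le2\beta\gamma/|p_0|\le3\beta$. Subtracting consecutive loads gives
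\[
\big|d_rp_r-d_{r-1}p_{r-1}+(z_r-y)\theta_r\big|\le2\beta\gamma .
\]
One coordinate of $\theta_r$ is zero. In that coordinate, $p_r$ and $p_{r-1}$ are equal
and at least $3\sigma$. Hence $|d_r-d_{r-1}|\le2\beta\gamma/(3\sigma)\le6\beta$, and so
$|d_r|\le6\beta(R+1)$ for all $r$. By \eqref{eq:aux},
\[
|E_r|\le\beta\gamma+|d_r|\gamma\le7\beta(R+1)\gamma .
\]
The error in \eqref{eq:out} is thus at most $14\beta(R+1)\gamma=112\beta(2M+3)\sigma$.
Summing over the $N+1$ variables proves (b).
\end{proof}

\section{Hardness of $m$-CSP$_1$ with Two Demands per User}\label{sec:bags}

When users have alternatives, constant demands already need the full logarithm of
Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:bags}
Fix $\alpha\in(0,1]$. Unless P${}={}$NP, $m$-CSP$_1$ has no
$\big(\alpha,\frac{\alpha\log m}{100}\big)$-approximation. This holds even if each user
has at most two demands and the capacities take two values.
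\end{theorem}

\begin{proof}
Use the common setup of Sec.~\ref{sec:red} with $A=2^h$, $b=2$ and version II. Let
$\beta=\alpha\log m/100$. The instance will have $A\le m\le A^4$, so
$1\le\beta\le\alpha h/25$ once $A$ is large.

\emph{Construction.} For each pair $i<j$ of variables that share a clause, create a
block of $2^h$ main slots. Regard them as the leaves of a complete binary tree. For an
internal node $\nu$, let $\chi_\nu^-$ and $\chi_\nu^+$ be the indicator functions of the
leaves below its left and right child. On this block put
\[
F_i=\frac1Q\sum_\nu\chi_\nu^-,\qquad F_j=\frac1Q\sum_\nu\chi_\nu^+ .
\]
These are at most $h/Q\le\sigma$. For each $\nu$, add one extra user with the two demands
$-\chi_\nu^-$ and $-\chi_\nu^+$. There are at most $3|\cK|\le A$ blocks, so $M\le3A^2$.

\emph{Completeness.} Given a satisfying set $X$, put $y_0=Q$, put $y_i=Q$ for $i\in X$,
and put $y_i=0$ otherwise. Take the selection of Lemma~\ref{lem:wire}(a). At most one of
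the two variables $i<j$ of a block lies in $X$. Accept all left demands of the block if
$i\in X$, all right demands if $j\in X$, and none otherwise. All loads are $0$, so
$\OPT\ge Q$.

\emph{Soundness.} Suppose that $\cK$ is unsatisfiable, and let $x$ be $\beta$-feasible.
In the block of $i$ and $j$, descend from the root. At each node $\nu$, move to a child
that is not covered by an accepted demand of the user of $\nu$. Such a child exists
by \eqref{c:bag}. At the final leaf $t$ we have $e(t)=0$ and
\[
y_iF_i(t)+y_jF_j(t)\ge h\min\{y_i,y_j\}/Q .
\]
Put $\tau=(\beta+1)Q/h$. By \eqref{eq:main}, $\min\{y_i,y_j\}\le\tau$.

The set $\{i\ge1:y_i>\tau\}$ therefore meets each clause at most once. Since $\cK$ is
unsatisfiable, this set misses some clause, and \eqref{eq:clause} gives
$y_0\le3\tau+(\beta+1)P$. As $h(P+1)\le P^2=Q$, we obtain
\[
u(x)\le y_0+1\le4\tau\le\frac{8\beta Q}{h}<\alpha Q .
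\]
On a satisfiable instance, an $(\alpha,\beta)$-approximation returns utility at least
$\alpha Q$. It therefore decides whether $\cK$ is satisfiable.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have considered demands of arbitrary phase that fit the capacities individually
and have a fixed number of constant pieces. Unless P${}={}$NP, a capacity violation
of order $\log m$ is necessary and sufficient for a constant fraction of the optimal
utility. At that order of violation the full optimum is attainable. If two pieces
are allowed, then with a sufficiently small multiple of $\log m$ not even an
$n^{\delta-1}$ fraction can be guaranteed.

Two gaps remain. For users with a single constant demand, the necessary violation
lies between $\sqrt{\log m}$ and $\log m$. An explicit single-piece amplifier of size
$A$ and strength $\Omega(\log A)$ would close this gap through the same reduction. For
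larger $V$, our bounds differ by a factor $O(\log V)$. All our hard instances rely on
cancellation, so they do not bear on the first-quadrant questions raised
in~\cite{KKEC}.

\begin{thebibliography}{99}

\bibitem{KKEC} M.~Khonji, A.~Karapetyan, K.~Elbassioni, S.~C.-K.~Chau,
Complex-demand scheduling problem with application in smart grid, Theoretical
Computer Science, doi:10.1016/j.tcs.2018.08.023; arXiv:1603.01786.

\bibitem{YC} L.~Yu, C.-K.~Chau, Complex-demand knapsack problems and incentives in
AC power systems, in: AAMAS, 2013.

\bibitem{CEK} C.-K.~Chau, K.~Elbassioni, M.~Khonji, Truthful mechanisms for
combinatorial allocation of electric power in alternating current electric systems
for smart grid, ACM Transactions on Economics and Computation 5 (2016).

\bibitem{KCE} M.~Khonji, C.-K.~Chau, K.~Elbassioni, Inapproximability of power
allocation with inelastic demands in AC electric systems and networks, in: ICCCN,
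2014.

\bibitem{KEKC} A.~Karapetyan, K.~Elbassioni, M.~Khonji, C.-K.~Chau, Approximations for
generalized unsplittable flow on paths with application to power systems
optimization, arXiv:1709.05876.

\bibitem{NEKK} T.~T.~Nguyen, K.~Elbassioni, A.~Karapetyan, M.~Khonji, Improved
approximation guarantees for power scheduling problems with sum-of-squares
constraints, arXiv:2312.15432.

\bibitem{GMW} F.~Grandoni, T.~M\"omke, A.~Wiese, A PTAS for unsplittable flow on a path,
in: STOC, 2022.

\bibitem{CCGRS} V.~T.~Chakaravarthy, A.~R.~Choudhury, S.~Gupta, S.~Roy, Y.~Sabharwal,
Improved algorithms for resource allocation under varying capacity, in: ESA, 2014.

\bibitem{GIU} F.~Grandoni, S.~Ingala, S.~Uniyal, Improved approximation algorithms for
unsplittable flow on a path with time windows, in: WAOA, 2015.

\bibitem{S85} J.~Spencer, Six standard deviations suffice, Transactions of the American
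Mathematical Society 289 (1985).

\bibitem{CNN} M.~Charikar, A.~Newman, A.~Nikolov, Tight hardness results for minimizing
discrepancy, in: SODA, 2011.

\bibitem{B} G.~Bohus, On the discrepancy of 3 permutations, Random Structures and
Algorithms 1 (1990).

\bibitem{SST} J.~Spencer, A.~Srinivasan, P.~Tetali, The discrepancy of permutation
families, manuscript, 2001.

\bibitem{NNN} A.~Newman, O.~Neiman, A.~Nikolov, Beck's three permutations conjecture: a
counterexample and some consequences, in: FOCS, 2012.

\bibitem{LM} S.~Lovett, R.~Meka, Constructive discrepancy minimization by walking on the
edges, SIAM Journal on Computing 44 (2015).

\bibitem{LRR} A.~Levy, H.~Ramadas, T.~Rothvoss, Deterministic discrepancy minimization
via the multiplicative weight update method, in: IPCO, 2017.

\bibitem{S77} J.~Spencer, Balancing games, Journal of Combinatorial Theory, Series B 23
(1977).

\bibitem{BJMSS} N.~Bansal, H.~Jiang, R.~Meka, S.~Singla, M.~Sinha, Prefix discrepancy,
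smoothed analysis, and combinatorial vector balancing, in: ITCS, 2022.

\bibitem{KZ} R.~Kyng, P.~Zhang, Hardness results for structured linear systems, in:
FOCS, 2017.

\bibitem{Sch} T.~J.~Schaefer, The complexity of satisfiability problems, in: STOC, 1978.

\bibitem{GJ} M.~R.~Garey, D.~S.~Johnson, Computers and Intractability, Freeman, 1979,
problem LO4.

\end{thebibliography}
\end{document}
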